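\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amsthm,amssymb,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cov}{\mathcal{C}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Good}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\err}{err}

\begin{document}
\title{The Optimal Trade-off between Fixed and Adaptive Constraint Sampling for Semi-Infinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
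We determine how accurately a convex semi-infinite program (SIP) can be solved from $N$ constraints sampled in $R$ adaptive rounds. When the index set is a $d$-dimensional convex body and the number of variables is unrestricted, the minimax error is of order
\[
\min\{N^{-1/2},N^{-1/d}\}+\frac1R\min\{R^{-1/2},N^{-1/d}\}.
\]
This holds up to constants if the optimal value is known, and up to logarithms otherwise. We give a corresponding formula for every compact metric index set. The upper bounds come from a batched cooperative stochastic approximation (CSA) method. The lower bounds apply to all rules that select constraints from their values at previously chosen points. Methods that rely on exact most violated constraints cannot gain the factor $1/R$, so random cuts are polynomially more powerful than exact ones.
\end{abstract}

\section{Introduction}

A numerical method for semi-infinite programming (SIP) must decide which finitely many constraints to look at. Wei, Haskell, and Zhao \cite{WHZ} study two random ways to do so within the cooperative stochastic approximation (CSA) method of \cite{LZ}. Fixed sampling uses a single distribution, and its sample size is exponential in the dimension $d$ of the index set. Adaptive sampling has error $\mathcal{O}(N^{-1/2})$ after $N$ samples, but it builds a new Gibbs distribution for each sample. They point out this trade-off without quantifying it.

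In this paper we determine the trade-off. We find the best error that can be achieved with $N$ constraints drawn in $R$ rounds, for all $1\le R\le N$. The two schemes of \cite{WHZ} have $R=1$ and $R=N$. In the language of exchange methods, $R$ is the number of outer iterations and $N$ is the total number of constraints generated.

\subsection{Previous work}

A general survey of SIP is \cite{HK}. Four lines of work are close to ours.

\textit{Discretization and exchange methods}: Error bounds for a fixed grid are given in \cite{Still}. The method of \cite{BF} adds a most violated constraint in each iteration, and its rate under inexact cut generation is studied in \cite{OC}. These results analyze particular methods. We know of no lower bound that relates the number of refinements to the size of the discretization.

\textit{Random constraint sampling}: The scenario approach \cite{CC,ESL} uses one round of samples. The subgradient step that we take on a sampled constraint goes back to \cite{Polyak}. Gibbs sampling of constraints within CSA is due to \cite{WHZ}. Recent sampling schemes include \cite{GPB,MDBE}.

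\textit{Finite maxima}: Carmon et al.\ \cite{CJJS} show that minimizing the maximum of $m$ convex functions to accuracy $\epsilon$ takes $\Omega(m\epsilon^{-2/3})$ local evaluations. Their algorithm, as improved in \cite{ACJJS}, takes $\widetilde{\mathcal{O}}(m\epsilon^{-2/3}+\epsilon^{-2})$ evaluations and recomputes a softmax distribution $\widetilde{\mathcal{O}}(\epsilon^{-2/3})$ times. On a fine grid this already gives the upper bound $N^{-1/2}+R^{-3/2}$ for fixed $d$, up to logarithms, and we claim no novelty for that exponent. We show when this bound is optimal and what replaces it when it is not. Our lower bounds use the chain links of \cite{CJJS}. They need further ideas, because a sampled constraint is revealed in full and the constraints must vary continuously with the index.

\textit{Other techniques}: We use exponential weights as in \cite{PST}, the doubling rule of \cite{Clarkson}, and a decomposition over scales in the spirit of \cite{Dudley}. Balancing the width of a weighting scheme against the cost of reducing it is an idea from \cite{CKMST}. Hiding affine pieces behind small offsets comes from \cite{Nem}. Pointer chasing is a standard source of lower bounds on rounds \cite{NW}.

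\subsection{Contributions}

Our results are the following.
\begin{enumerate}
\item We determine the minimax error for every compact metric index set, up to logarithms and constant factors in $N$ (Theorem \ref{thm:main}). This covers high-dimensional index sets, and infinite-dimensional ones such as classes of utility functions.
\item For convex bodies and a known optimal value, we determine the error up to constants (Theorem \ref{thm:body}). It is attained with the Gibbs distributions of \cite{WHZ}, formed at a running average. For $d\ge3$, the rate $N^{-1/2}$ needs exactly
\[
R\asymp N^{\min\{1/3,\;1/2-1/d\}}
\]
rounds, compared with the $N$ rounds used in \cite{WHZ}.
\item We show that no combination of exact most violated constraints with other constraints beats the better of plain CSA and a fixed grid (Theorem \ref{thm:greedy}). Sampling was introduced as a substitute for exact cut generation, but it improves on it by a factor of up to $R$.
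\end{enumerate}

Section \ref{sec:prelim} defines the model. Section \ref{sec:general} presents batched CSA, and Section \ref{sec:sampling} equips it with two sampling schemes. Section \ref{sec:tradeoff} states the minimax results. The proofs are collected in Section \ref{sec:proofs}, and Section \ref{sec:conclusion} concludes.

\paragraph*{Notation}
We write $u_+=\max\{u,0\}$ and $[m]=\{1,\dots,m\}$. The norm $\|\cdot\|$ is Euclidean, and $\Pi_\Y$ is the projection onto $\Y$. The relations $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants unless we say otherwise. For a compact metric space $\Delta$, let $\Cov(r)$ be the least number of closed balls of radius $r$ that cover $\Delta$, and let $e_m$ be the least radius for which $m$ balls suffice. Thus $\Cov(r)>m$ if and only if $r<e_m$. A \emph{convex body} is a compact convex subset of $\mathbb{R}^d$ with nonempty interior.

\section{Preliminaries}\label{sec:prelim}

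A problem instance consists of:
\begin{description}
\item[A1] a compact convex set $\X\subset\mathbb{R}^n$ of diameter at most $1$;
\item[A2] a convex $1$-Lipschitz function $f:\X\to\mathbb{R}$;
\item[A3] a compact metric space $(\Delta,\rho)$;
\item[A4] a function $g:\X\times\Delta\to\mathbb{R}$ such that each $g(\cdot,\delta)$ is convex and $1$-Lipschitz;
\item[A5] the further property that each $g(x,\cdot)$ is $1$-Lipschitz.
\end{description}
These are the assumptions of \cite{WHZ}, normalized, except that $\Delta$ need not be Euclidean. For diameter $D$ and Lipschitz constants $L$ in $x$ and $L_\Delta$ in $\delta$, multiply the metric by $L_\Delta/(LD)$ and all errors by $LD$. We write $g'(x,\delta)$ for a subgradient in $x$ of norm at most $1$. The problem is
\begin{equation}\label{eq:sip}
\min_{x\in\X}\Big\{f(x):\ G(x):=\max_{\delta\in\Delta}g(x,\delta)\le0\Big\}.
\end{equation}

\begin{assumption}
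Problem (\ref{eq:sip}) is feasible.
\end{assumption}

Let $x^*$ be an optimal solution and $f^*=f(x^*)$. The error of a point $x\in\X$ is
\[
\err(x):=\max\{f(x)-f^*,\,G(x),\,0\}\le1.
\]

\begin{defn}\label{def:method}
An \emph{$(R,N)$-method} is a possibly randomized procedure that knows $\X$, $f$, and $\Delta$, and learns about $g$ in $R$ rounds. A round has two steps.
\begin{enumerate}
\item[(a)] The method picks at most $P$ points $x\in\X$, called \emph{probes}. For each, it is shown the whole function $g(x,\cdot)$.
\item[(b)] It picks a batch of indices $\delta\in\Delta$. For each, it is shown the whole function $g(\cdot,\delta)$.
\end{enumerate}
The batches contain at most $N$ indices in total. At the end, the method returns a point of $\X$. Computation is free.
\end{defn}

The number $P\ge2$ may depend on $\Delta$, $R$, and $N$, but not on $n$. None of our bounds depends on it. Step (a) allows a method to solve the cut generation problem $\max_\delta g(x,\delta)$, to list all local maximizers, or to build any sampling density from constraint values. Step (b) allows it to take subgradient steps on the sampled constraints or to solve master problems over them.

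Fix $\Delta$. Let $\Err(R,N)$ be the infimum, over $(R,N)$-methods, of the worst expected error over all $n$ and all instances. Let $\Err^*(R,N)\le\Err(R,N)$ be the same quantity for methods that are also told $f^*$. We always assume $N\ge4$ and $1\le R\le N$. The following baseline is immediate from \textbf{A5}.

\begin{lem}\label{lem:grid}
Let $\Delta_0\subset\Delta$ have covering radius $e$. If $g(x,\delta)\le0$ for all $\delta\in\Delta_0$, then $G(x)\le e$. Hence minimizing $f$ subject to these constraints gives error at most $\min\{1,e\}$ in one round.
\end{lem}

\section{General Error Bounds for Batched CSA}\label{sec:general}

Our algorithm takes a level $\ell$ for the objective and a finite grid $\Delta_0$ of covering radius $e$. The grid may be empty, and then $e=\infty$. Define
\[
\Y:=\{x\in\X:\ f(x)\le\ell,\ g(x,\delta)\le0\ \ \forall\delta\in\Delta_0\},
\qquad
S(x,\delta):=\Pi_\Y\big(x-g_+(x,\delta)\,g'(x,\delta)\big).
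\]
Each of $T$ epochs takes $M$ steps on constraints drawn from one distribution. One inexact cut then tests the average point of the epoch. As in CSA, the output averages only the points that pass the test.

\begin{algorithm}[H]
\caption{Batched CSA}\label{alg}
\textbf{Input:} $\ell$, $\Delta_0$, $T$, $M$, and $z_1\in\Y$. Set $\B=\emptyset$.

\textbf{For} $t=1,\dots,T$ \textbf{do}
\begin{enumerate}
\item Choose a distribution $\phi_t$ on $\Delta$ based on the past. Draw $\delta_{t,1},\dots,\delta_{t,M}$ independently from $\phi_t$.
\item Set $x_{t,1}=z_t$ and $x_{t,i+1}=S(x_{t,i},\delta_{t,i})$ for $i\in[M]$. Set $y_t=\frac1M\sum_{i=1}^Mx_{t,i}$.
\item Find $\hat\delta_t$ with $g(y_t,\hat\delta_t)\ge G(y_t)-1/\sqrt T$. If $g(y_t,\hat\delta_t)\le2/\sqrt T$, \emph{accept} the epoch and add $t$ to $\B$.
\item Set $z_{t+1}=\frac12\big(x_{t,M+1}+S(y_t,\hat\delta_t)\big)$.
\end{enumerate}
\textbf{Output:} $\bar x=\frac1{|\B|}\sum_{t\in\B}y_t$.
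\end{algorithm}

The analysis uses the quantities
\[
\sigma:=\frac1{\sqrt{TM}},\qquad
w:=\min\Big\{\frac3{\sqrt T},\,e\Big\},\qquad
V_t:=\int_\Delta g_+(y_t,\delta)^2\,\phi_t(d\delta).
\]

\begin{thm}\label{thm:general}
Suppose $\ell\ge f^*$. For every choice of the distributions $\phi_t$:
\begin{enumerate}
\item[(i)] $|\B|\ge T/2$ and $f(\bar x)\le\ell$;
\item[(ii)] $G(y_t)\le w$ for all $t\in\B$, and so $G(\bar x)\le w$;
\item[(iii)] $\E\sum_{t=1}^TV_t\le2T\sigma^2$.
\end{enumerate}
\end{thm}

\begin{rem}
An accepted point violates no constraint by more than $w$, and it violates a typical constraint from $\phi_t$ by about $\sigma$. The sampling scheme should prevent any one constraint from being badly violated in many epochs. Averaging then divides $w$ by $T$.
\end{rem}

\section{Random Constraint Sampling}\label{sec:sampling}

We give two choices of $\phi_t$. With either one, Algorithm \ref{alg} fits Definition \ref{def:method} with $T+1$ rounds and $|\Delta_0|+T(M+1)$ indices. Round $1$ requests $\Delta_0$ and the first batch. Round $t+1$ probes $y_t$, and also the average of $y_t$ and the previously accepted points. It then requests $\hat\delta_t$ and the next batch. In particular, $\bar x$ is a probe, so $G(\bar x)$ is known at the end.

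\subsection{Gibbs Sampling}

Let $\Delta\subset\mathbb{R}^d$ be a convex body of diameter $D_\Delta$. Put
\[
\lambda:=\log\big(1+\sqrt{w/\sigma}\big),\qquad\eta:=\lambda/w.
\]
Suppose $b$ points have been accepted before epoch $t$, and let $\bar x_b$ be their average. We take $\phi_t$ to have density proportional to
\begin{equation}\label{eq:gibbs}
\exp\big(\eta\,b\,g(\bar x_b,\delta)\big),
\end{equation}
and to be uniform if $b=0$. This is the distribution of \cite{WHZ} at the point $\bar x_b$ and temperature $1/(\eta b)$.

\begin{thm}\label{thm:gibbs}
Suppose $\ell\ge f^*$. Under scheme (\ref{eq:gibbs}),
\[
\E\,G_+(\bar x)\le7\sigma+\frac{2w}{T}\cdot\frac{1+d\log(1+TD_\Delta/\sigma)}{\log(1+\sqrt{w/\sigma})}.
\]
\end{thm}

\begin{rem}\label{rem:onlygibbs}
Step 3 can also be done by sampling. By inequality (\ref{eq:laplace}) below, one sample from the density proportional to $\exp(\beta g(y_t,\cdot))$ fails to qualify as $\hat\delta_t$ with probability at most $(1+\beta D_\Delta)^d\exp(1-\beta/\sqrt T)$. This tends to zero as $\beta$ grows. So the algorithm needs only a fixed grid and Gibbs samples.
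\end{rem}

\subsection{Multiscale Sampling}

For a general compact metric space we keep one set of weights for each size of violation. Let $r_j:=2^j\sigma$ and $\mathcal{J}:=\{j\ge0:2r_j<w\}$. For $j\in\mathcal{J}$, let $\Delta_j$ be a set of $\Cov(r_j)$ points with covering radius at most $r_j$. For $\delta\in\Delta_j$, let $c_j(\delta)$ count the epochs $t$ accepted so far that have $g(y_t,\delta)>r_j$.

To sample from $\phi_t$, first pick $j\in\mathcal{J}$ with probability $p_j$ proportional to $2^{-j}$. Then pick $\delta\in\Delta_j$ with probability proportional to $2^{c_j(\delta)}$. If $\mathcal{J}$ is empty, $\phi_t$ is arbitrary.

\begin{thm}\label{thm:multi}
Suppose $\ell\ge f^*$. Under multiscale sampling,
\[
\E\,G_+(\bar x)\le26\sigma+2\sum_{j\in\mathcal{J}}r_j\min\Big\{1,\frac{2\log_2\Cov(r_j)}{T}\Big\}.
\]
\end{thm}

\section{The Optimal Trade-off}\label{sec:tradeoff}

The minimax error is governed by the function
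\[
\Psi(R,N):=\min\{N^{-1/2},e_N\}+\max_{1\le k\le R}\ \frac kR\,\min\{R^{-1/2},\,e_{N^k}\}.
\]

\begin{thm}\label{thm:main}
For every compact metric space $\Delta$,
\[
\Psi(R,200N)\ \lesssim\ \Err^*(R,N)\ \le\ \Err(R,N)\ \lesssim\ (\log N)^5\,\Psi(R,\lfloor N/2\rfloor).
\]
The lower bound holds already for $f=0$.
\end{thm}

For convex bodies and a known optimal value, the logarithms can be removed.

\begin{thm}\label{thm:body}
Let $\Delta\subset\mathbb{R}^d$ be a convex body. With constants that depend only on $\Delta$,
\[
\Err^*(R,N)\asymp\min\{N^{-1/2},N^{-1/d}\}+\frac1R\min\{R^{-1/2},N^{-1/d}\}.
\]
This rate is attained by a fixed grid if $d\le2$ or $R=1$, and by Algorithm \ref{alg} with Gibbs sampling otherwise.
\end{thm}

\begin{rem}
Theorem \ref{thm:main} also gives the following rates, up to powers of $\log N$.

(i) For the unit ball of $\mathbb{R}^d$ we have $m^{-1/d}\le e_m\le3m^{-1/d}$. If $d\ge\log N$, the error is
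\[
N^{-1/2}+\min\{R^{-1/2},\,dR^{-3/2}\}.
\]
So for $R\le d$, batches of polynomial size do essentially no better than one sample per round.

(ii) If $\log\Cov(r)\asymp r^{-q}$ as $r\to0$, the error is $N^{-1/2}+R^{-a}$, where
\[
a=\tfrac{3-q}2\ \ (q\le1),\qquad a=\tfrac1q\ \ (1\le q\le2),\qquad a=\tfrac12\ \ (q\ge2).
\]
Bounded Lipschitz concave functions on $[0,1]^p$, with the uniform metric, have $q=p/2$ \cite{Bron}. Such functions index stochastic dominance constraints \cite{DR}. The upper bounds apply to those constraints. The lower bounds concern general constraints with the same index set.
\end{rem}

We now compare sampling with exact cut generation. A \emph{greedy} $(R,N)$-method is defined as in Definition \ref{def:method}, with one change. In step (a) it is shown, for each probe $x$, only one maximizer $\delta$ of $g(x,\cdot)$ and the constraint $g(\cdot,\delta)$. These constraints are not counted in $N$.

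\begin{thm}\label{thm:greedy}
For every compact metric space $\Delta$ and every greedy $(R,N)$-method, there are an instance with $f=0$ and a rule for breaking ties such that the expected error is $\gtrsim\min\{R^{-1/2},e_{20N}\}$.
\end{thm}

For example, take a convex body with $d\ge6$ and $N=R^3$. Exact cuts leave an error of order $R^{-1/2}$, however large $P$ is. Gibbs samples achieve $R^{-3/2}$, by Theorem \ref{thm:body} and Remark \ref{rem:onlygibbs}.

\section{Proofs of Main Results}\label{sec:proofs}

Subsections \ref{sub:general} and \ref{sub:schemes} analyze the algorithm. Subsection \ref{sub:upper} derives the minimax upper bounds, and Subsection \ref{sub:lower} proves the lower bounds.

\subsection{General Error Bounds}\label{sub:general}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Since $\ell\ge f^*$, we have $x^*\in\Y$. Convexity and $g(x^*,\delta)\le0$ give $\langle g'(x,\delta),x-x^*\rangle\ge g(x,\delta)$. The projection is nonexpansive and $\|g'\|\le1$, so
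\begin{equation}\label{eq:step}
\|S(x,\delta)-x^*\|^2\le\|x-x^*\|^2-g_+(x,\delta)^2.
\end{equation}
In particular, no $x_{t,i}$ is farther from $x^*$ than $z_t$, and the same holds for $y_t$. Apply (\ref{eq:step}) to both points in Step 4 and use convexity of the squared norm:
\[
\|z_{t+1}-x^*\|^2\le\|z_t-x^*\|^2-\frac12\sum_{i=1}^Mg_+(x_{t,i},\delta_{t,i})^2-\frac12g_+(y_t,\hat\delta_t)^2.
\]
Summing over $t$ gives
\begin{equation}\label{eq:budget}
\sum_{t=1}^T\sum_{i=1}^Mg_+(x_{t,i},\delta_{t,i})^2+\sum_{t=1}^Tg_+(y_t,\hat\delta_t)^2\le2.
\end{equation}

A rejected epoch contributes more than $4/T$ to the second sum, so $|\B|\ge T/2$. Also $\bar x\in\Y$, which proves (i). An accepted epoch has $G(y_t)\le3/\sqrt T$ by Step 3, and $G(y_t)\le e$ by Lemma \ref{lem:grid}. This proves (ii).

For (iii), the function $g_+(\cdot,\delta)^2$ is convex, so
\[
V_t\le\frac1M\sum_{i=1}^M\int_\Delta g_+(x_{t,i},\delta)^2\,\phi_t(d\delta).
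\]
The $i$-th integral is the conditional expectation of $g_+(x_{t,i},\delta_{t,i})^2$ given everything that precedes $\delta_{t,i}$. Hence (\ref{eq:budget}) gives $\E\sum_tV_t\le2/M=2T\sigma^2$.
\end{proof}

\subsection{The Two Sampling Schemes}\label{sub:schemes}

The set $\B$ depends on the samples. In both proofs we therefore bound a sum of nonnegative terms over $\B$ by the sum over all epochs before taking expectations.

\begin{proof}[Proof of Theorem \ref{thm:gibbs}]
If $w\le\sigma$, the claim follows from Theorem \ref{thm:general}(ii). Assume $w>\sigma$. Since $\lambda\le\sqrt{w/\sigma}$, we have $\eta\le1/\sigma$ and $\eta\exp(\lambda)\le2/\sigma$. Taylor's theorem gives, for all $u\le w$,
\begin{equation}\label{eq:taylor}
\exp(\eta u)\le1+\eta u_++\tfrac12\eta^2\exp(\lambda)\,u_+^2\le1+\eta\Big(\frac\sigma2+\frac{3u_+^2}{2\sigma}\Big),
\end{equation}
where we used $u_+\le\sigma/2+u_+^2/(2\sigma)$.

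Let $Q$ be the uniform distribution on $\Delta$. Put $Z_0=1$ and $Z_b=\int\exp(\eta b\,g(\bar x_b,\delta))\,Q(d\delta)$. Suppose $t$ is the $(b+1)$-th accepted epoch. Convexity gives $(b+1)g(\bar x_{b+1},\delta)\le b\,g(\bar x_b,\delta)+g(y_t,\delta)$. Since $g(y_t,\cdot)\le w$, inequality (\ref{eq:taylor}) yields
\[
\frac{Z_{b+1}}{Z_b}\le\int\exp(\eta\,g(y_t,\delta))\,\phi_t(d\delta)\le\exp\Big(\frac{\eta\sigma}2+\frac{3\eta V_t}{2\sigma}\Big).
\]
From now on let $b=|\B|$. Then
\begin{equation}\label{eq:Zupper}
\log Z_b\le\frac{\eta b\sigma}2+\frac{3\eta}{2\sigma}\sum_{t=1}^TV_t.
\end{equation}

Next, fix $x\in\X$ and $\beta>0$. Shrink $\Delta$ toward a maximizer of $g(x,\cdot)$ by the factor $1/(1+\beta D_\Delta)$. The resulting subset of $\Delta$ has $Q$-measure $(1+\beta D_\Delta)^{-d}$, and $g(x,\cdot)\ge G(x)-1/\beta$ on it. Therefore
\begin{equation}\label{eq:laplace}
\log\int\exp(\beta g(x,\delta))\,Q(d\delta)\ge\beta G(x)-1-d\log(1+\beta D_\Delta).
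\end{equation}
Use this with $x=\bar x$ and $\beta=\eta b$, where $\eta T/2\le\beta\le T/\sigma$. Together with (\ref{eq:Zupper}) it gives
\[
G(\bar x)\le\frac\sigma2+\frac3{\sigma T}\sum_{t=1}^TV_t+\frac{2\big(1+d\log(1+TD_\Delta/\sigma)\big)}{\eta T}.
\]
The right side is nonnegative, and its middle term has expectation at most $6\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:multi}]
If $\mathcal{J}$ is empty, then $G(\bar x)\le w\le2\sigma$. Otherwise let $\phi_{t,j}$ be the distribution on $\Delta_j$ used in epoch $t$, and let $V_{t,j}=\int g_+(y_t,\delta)^2\phi_{t,j}(d\delta)$. Then $V_t=\sum_jp_jV_{t,j}$ and $p_j\ge2^{-j-1}=\sigma/(2r_j)$.

The total weight $\sum_{\delta\in\Delta_j}2^{c_j(\delta)}$ starts at $\Cov(r_j)$. An accepted epoch multiplies it by
\[
1+\phi_{t,j}\{\delta:g(y_t,\delta)>r_j\}\le\exp(V_{t,j}/r_j^2).
\]
So the final counts satisfy
\begin{equation}\label{eq:count}
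\bar c_j:=\max_{\delta\in\Delta_j}c_j(\delta)\le\log_2\Cov(r_j)+\frac3{2r_j^2}\sum_{t=1}^TV_{t,j}.
\end{equation}

Every number $u\le w$ satisfies
\begin{equation}\label{eq:layers}
u\le2\sigma+\sum_{j\in\mathcal{J}}2r_j\,\mathbf{1}\{u>2r_j\}.
\end{equation}
Indeed, if $u>2\sigma$ and $j$ is the largest index with $2r_j<u$, the right side equals $4r_j\ge u$.

Fix $\delta\in\Delta$. If $g(y_t,\delta)>2r_j$, then $g(y_t,\cdot)>r_j$ at a nearest point of $\Delta_j$. So this happens for at most $\bar c_j$ accepted epochs. Average (\ref{eq:layers}) with $u=g(y_t,\delta)$ over $t\in\B$. Using convexity, $|\B|\ge T/2$, and (\ref{eq:count}), we obtain
\begin{align*}
G(\bar x)&\le2\sigma+2\sum_jr_j\min\{1,\,2\bar c_j/T\}\\
&\le2\sigma+2\sum_jr_j\min\Big\{1,\frac{2\log_2\Cov(r_j)}T\Big\}+\frac6T\sum_{t,j}\frac{V_{t,j}}{r_j}.
\end{align*}
The last term is at most $\frac{12}{\sigma T}\sum_tV_t$, which has expectation at most $24\sigma$.
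\end{proof}

\subsection{Minimax Upper Bounds}\label{sub:upper}

In both proofs, $N_0=\lfloor N/2\rfloor$, and $\Delta_0$ has at most $N_0$ points and covering radius $e_{N_0}$.

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Write $\Psi=\Psi(R,N_0)$, $s=\lceil\log_2N\rceil$, and $J=2s(s+1)$. The grid alone has error at most $\min\{1,e_{N_0}\}\le R^{3/2}\Psi$, which suffices if $R<4J$. It also suffices if $e_{N_0}\le N_0^{-1/2}$. So assume that $R\ge4J$ and $\Psi\ge N^{-1/2}$.

We make $J$ consecutive runs of Algorithm \ref{alg} with multiscale sampling, using $T=\lfloor R/(4J)\rfloor$ and $M=\lfloor N/(4JT)\rfloor$. The runs share $\Delta_0$, so together they use at most $R$ rounds and $N$ indices. Let $U$ be the bound of Theorem \ref{thm:multi}.

We first estimate $U$. We have $\sigma\lesssim\sqrt{J/N}\le\sqrt J\,\Psi$. For $j\in\mathcal{J}$, let $k$ be the largest integer in $[R]$ with $r_j<e_{N_0^k}$. It exists because $r_j<w\le e_{N_0}$. Since also $r_j\lesssim\sqrt{J/R}$,
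\[
r_j\lesssim\sqrt J\,\min\{R^{-1/2},e_{N_0^k}\}\le\sqrt J\,\frac Rk\,\Psi.
\]
If $k=R$, the $j$-th term of $U$ is $\lesssim\sqrt J\,\Psi$. If $k<R$, then $\Cov(r_j)\le N_0^{k+1}$, and the term is $\lesssim r_jk(\log N)/T\lesssim J^{3/2}(\log N)\Psi$. There are $\mathcal{O}(\log N)$ terms, so $U\lesssim(\log N)^5\Psi$.

It remains to find the level. Call a run successful if $\Y$ and $\B$ are nonempty and $G(\bar x)\le2U$. To test a level, make $2s$ independent runs, and say that the level passes if one of them succeeds. By Markov's inequality, a level $\ell\ge f^*$ fails with probability at most $N^{-2}$.

Test $\max_\X f$, and then make $s$ bisection steps on $[\min_\X f,\max_\X f]$, moving down after each pass. With probability at least $1-(s+1)/N^2\ge1-1/N$, no level $\ell\ge f^*$ fails. In that case the last level to pass is at most $f^*+1/N$. Return its successful point, or any point if no level passed. The expected error is at most $2U+2/N\lesssim(\log N)^5\Psi$.
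\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:body}]
Here constants depend on $\Delta$. We have $e_m\asymp m^{-1/d}$, so the lower bound follows from that of Theorem \ref{thm:main} with $k=1$. If $d\le2$ or $R=1$, the upper bound follows from Lemma \ref{lem:grid}.

Otherwise apply Theorem \ref{thm:gibbs} with $\ell=f^*$, $T=\min\{R-1,\lfloor N/4\rfloor\}$, and $M=\lfloor N/(4T)\rfloor$. Then
\[
T\asymp R,\qquad\sigma\asymp N^{-1/2},\qquad w\asymp\min\{R^{-1/2},N^{-1/d}\}.
\]
If $R\le N^{2/3}$, then $w/\sigma\gtrsim N^{1/6}$ because $d\ge3$. The ratio of logarithms in Theorem \ref{thm:gibbs} is then bounded, and the error is $\lesssim\sigma+w/R$. If $R>N^{2/3}$, then either $G(\bar x)\le w\le\sigma$, or the second term of that theorem is $\lesssim R^{-3/2}\log N\lesssim\sigma$.
\end{proof}

\subsection{Lower Bounds}\label{sub:lower}

It suffices to bound the expected error on a random instance. All our instances have $f=0$ and share one construction, with integer parameters $m$ and $K$. We may assume $e_m>0$, since otherwise the bound to be proved is zero.

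\subsubsection{A Common Construction}

Choose greedily $m$ points $\delta^\alpha\in\Delta$ at mutual distance at least $e_m$, and set
\[
\psi_\alpha(\delta):=\big(1-2\rho(\delta,\delta^\alpha)/e_m\big)_+,\qquad c:=\tfrac12\min\{K^{-1/2},e_m\}.
\]
The sets $\{\psi_\alpha>0\}$ are disjoint. We call them \emph{cells}. The decision vector has finitely many blocks $x_v\in\mathbb{R}^p$, and
\[
\X:=\{x:\ \|x\|\le\tfrac12,\ \|x_v\|\le c\ \text{ for all }v\}.
\]
Let $u_v$ be independent uniform unit vectors in $\mathbb{R}^p$, and write $\xi_v=\langle u_v,x_v\rangle$.

Each cell $\alpha$ holds a function $h_\alpha(x)$. It is the maximum of $0$ and of some functions of the form $\xi_v-\xi_{v'}-a$ or $c-\xi_v-a$, with $a\ge0$. The assignment of these formulas to cells is the \emph{layout}, and it is independent of the vectors $u_v$. Define
\[
g(x,\delta):=\tfrac12\max_\alpha\psi_\alpha(\delta)h_\alpha(x),\qquad\text{so that}\qquad G=\tfrac12\max_\alpha h_\alpha.
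\]
Each $h_\alpha$ is convex and $\sqrt2$-Lipschitz, and $0\le h_\alpha\le2c\le e_m$ on $\X$. So \textbf{A1}--\textbf{A5} hold. Any values $\xi_v\in[0,c]$, of which at most $K$ are nonzero, are realized in $\X$ by $x_v=\xi_vu_v$.

We say that $v$ is \emph{disclosed} once the method has been shown a constraint $g(\cdot,\delta)$ from a cell whose formula contains $\xi_v$. For $\zeta>0$, let $\Good$ be the following event: at every probe and at the output, $|\xi_v|<\zeta/2$ for all $v$ that were undisclosed when that point was chosen.

\begin{lem}\label{lem:blind}
If $p$ is large enough, then $\Pr(\Good)\ge7/8$ for every $(R,N)$-method, greedy or not.
\end{lem}

\begin{proof}
Fix $v$. Condition on the layout, the coins of the method, and all $u_{v'}$ with $v'\ne v$. Until $v$ is disclosed, the answers depend on $u_v$ only through the values of $\xi_v$ at the probes.

At most $RP+1$ points, including the output, are chosen before disclosure. Orthonormalize their blocks $x_v$ in order. Each new unit vector is determined by the inner products of $u_v$ with the earlier ones. Given those inner products, the remaining component of $u_v$ is uniform on a sphere of radius at most $1$, in a subspace of dimension at least $p-RP$. So the projection of $u_v$ onto the span of these blocks has expected squared length at most $(RP+1)/(p-RP)$. This length bounds $|\xi_v|$ at all of these points. Markov's inequality and a union bound over $v$ finish the proof.
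\end{proof}

Below we compare the true run with a \emph{simulated run}. It uses the same coins and the same vectors $u_v$, but it is answered from partial information about the layout. We halt it if it would exceed its budget.

\subsubsection{The Cost of Few Samples}

\begin{prop}\label{prop:samples}
$\Err^*(R,N)\gtrsim\min\{N^{-1/2},e_{N+1}\}$.
\end{prop}

\begin{proof}
Take $m=K=N+1$, $\zeta=c$, and $h_v=c-\xi_v$ for $v\in[m]$. The point with all $\xi_v=c$ is feasible. Some $v$ is never disclosed, so on $\Good$ the output has $G\ge c/4$.
\end{proof}

\subsubsection{A Chain among Decoys}

We hide a chain of constraints in which a link becomes visible to probes only after a neighboring link is known. There will be only $\mathcal{O}(N)$ cells, so a method can see a constant fraction of the links in its first round. It could then extend all of these pieces in parallel. To prevent this, we fill the other cells with links of the same form.

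\begin{lem}\label{lem:pointer}
Let $s\le q$, let $L=64s$, and let $\pi$ be a uniformly random permutation of $[64q]$. In each of $s$ stages, an algorithm picks a set of vertices $v$ and is shown the edges $v\to\pi(v)$ and $\pi^{-1}(v)\to v$. It picks at most $q$ distinct vertices in total. Then the probability that it is shown all of the first $L$ edges of the walk $1,\pi(1),\pi^2(1),\dots$ is at most $1/4$.
\end{lem}

\begin{proof}
Expose the edges one at a time. At most $2q$ are exposed. They split the vertices into cycles and at least $32q$ directed paths, where an isolated vertex counts as a path. Given the past, the rest of $\pi$ is a uniform bijection from the last vertices of the paths to their first vertices.

Let $Z$ be the largest $i\le L$ such that the first $i$ edges of the walk are exposed. While $Z<L$, the vertex $1$ lies on a path, and we call its last vertex the \emph{tip}. Within each stage, expose the new edges in the following order.

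First, as long as the tip belongs to the chosen set, expose its outgoing edge. This edge enters a uniformly random path. If that is another path, $Z$ grows by at most the number of its vertices. If it is the tip's own path, $Z$ grows by at most $L$. So the expected increase is at most $(64q+L)/(32q)\le4$. The new tip belongs to the chosen set with probability at most $1/32$. Hence this step occurs at most twice per stage in expectation.

Second, expose the outgoing edges of the other chosen vertices. This changes neither the tip nor $Z$.

Third, expose the incoming edges. Each one changes $Z$ only if it comes from the tip, which has probability at most $1/(32q)$. There are at most $q$ such exposures in all.

It follows that $\E Z\le8s+L/32<L/4$ at the end. Markov's inequality gives the claim.
\end{proof}

\begin{prop}\label{prop:chain}
$\Err^*(R,N)\gtrsim R^{-1}\min\{R^{-1/2},e_{200N}\}$.
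\end{prop}

\begin{proof}
Take $q=2N+1$, $s=2R+1$, $L=64s$, $K=2L$, and $\zeta=c/K$. Let $\pi$ be as in Lemma \ref{lem:pointer}. We use $m=64q+1\le200N$ cells, which hold
\[
h_0=c-\xi_1,\qquad h_v=(\xi_v-\xi_{\pi(v)}-\zeta)_+\quad(v\in[64q]).
\]
To see feasibility, set $\xi_v=(c-i\zeta)_+$ if $v=\pi^i(1)$ with $i\ge0$ minimal, and $\xi_v=0$ off the cycle of $1$. At most $K$ of these values are nonzero, and every $h_\alpha$ vanishes.

Suppose the output has $G\le\zeta/4$. Then every $h_\alpha$ is at most $\zeta/2$ there. So for $0\le i\le L$,
\[
\xi_{\pi^i(1)}\ge c-\tfrac12\zeta-\tfrac32L\zeta=\tfrac12(L-1)\zeta\ge\zeta.
\]
On $\Good$, all of these vertices must therefore be disclosed.

We now simulate the method in the setting of Lemma \ref{lem:pointer}. Let $W$ consist of the vertex $1$ and the vertices disclosed so far, so that $|W|\le q$. To answer step (a), use one stage on the set $W$. Evaluate $h_0$ exactly, and also every $h_v$ with $v\in W$ or $\pi(v)\in W$. Report $0$ for the other cells. To answer step (b), use one stage on the vertices of the sampled cells. After the last round, use one more stage on $W$. This takes $s$ stages, and every chosen vertex lies in the final set $W$.

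On $\Good$, a function $h_v$ with $v,\pi(v)\notin W$ does vanish at the probes. By induction, the two runs then coincide. If also $G\le\zeta/4$ at the output, the simulation is shown the first $L$ edges of the walk. By Lemmas \ref{lem:blind} and \ref{lem:pointer}, the output thus has $G>\zeta/4\gtrsim c/R$ with probability at least $5/8$.
\end{proof}

\subsubsection{A Chain with Nested Links}

When $\Delta$ has room for more cells, each link can be made to cost $k$ rounds.

\begin{prop}\label{prop:nested}
For $1\le k\le R$, we have $\Err^*(R,N)\gtrsim\frac kR\min\{R^{-1/2},e_{(8N)^{k+1}}\}$.
\end{prop}

\begin{proof}
Let $I=\lceil(R+1)/k\rceil$ and $K=Ik$, so that $R<K\le2R$. Let $\zeta=c/(2K)$. The blocks are indexed by pairs $(i,j)\in[I]\times[k]$. The \emph{rank} of a pair is its position in lexicographic order. With the convention $\xi_{0,k}=c$, define
\[
a_{i,j}:=\xi_{i-1,k}-\xi_{i,j}-j\zeta.
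\]
The cells are the pairs $(i,\omega)$ with $i\in[I]$ and $\omega\in[8N]^k$, so $m\le(8N)^{k+1}$. Draw independent uniform letters $\theta_{i,j}\in[8N]$, and set
\[
h_{i,\omega}:=\max\Big(\{0\}\cup\{a_{i,j}:\ \omega_1=\theta_{i,1},\dots,\omega_j=\theta_{i,j}\}\Big).
\]
The point with all $\xi_{i,j}=c$ is feasible. If the output has $G\le c/(8I)$, then $a_{i,k}\le c/(4I)$ for every $i$. Summing over $i$ gives
\[
\xi_{I,k}\ge c-K\zeta-c/4=c/4\ge\zeta/2.
\]
On $\Good$, this requires the pair of rank $K$ to be disclosed.

Let $g^{(t)}$ be obtained from $g$ by deleting every $a_{i,j}$ of rank greater than $t$. It depends only on the first $t$ letters. In the simulated run, we answer round $t$ with $g^{(t)}$. Call an index chosen in round $t$ \emph{lucky} if the formula of its cell contains some $a_{i,j}$ of rank greater than $t$. A lucky index must match one specified letter of rank greater than $t$, and that letter is independent of the simulated run so far. So each index is lucky with probability at most $1/(8N)$. With probability at least $7/8$, none is lucky.

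Suppose that none is lucky and that $\Good$ holds. We show by induction that the two runs coincide through round $t$, and that only ranks up to $t$ are then disclosed. Let $(i,j)$ have rank $t$. At the probes of round $t$, all pairs of rank at least $t$ have $|\xi|<\zeta/2$. Hence, at these probes,
\[
a_{i,j'}<a_{i,j}\ \text{ for }j'>j,\qquad a_{i',j'}<0\ \text{ for }i'>i\text{ and all }j'.
\]
A cell that contains $a_{i,j'}$ with $j'>j$ also contains $a_{i,j}$. So $g$ and $g^{(t)}$ give the same answers in step (a). They give the same answers in step (b) because no index is lucky. These answers disclose only ranks up to $t$, which completes the induction.

Since $R<K$, the output has $G>c/(8I)\ge ck/(16R)$ with probability at least $3/4$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
The numbers $e_m$ are nonincreasing. Proposition \ref{prop:samples} gives the first term of $\Psi(R,200N)$, and Proposition \ref{prop:chain} gives the term $k=1$. For $k\ge2$, apply Proposition \ref{prop:nested} with $k-1\ge k/2$ in place of $k$.
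\end{proof}

\subsubsection{Exact Cuts}

\begin{proof}[Proof of Theorem \ref{thm:greedy}]
Take $m=20N$, $K=4R$, and $\zeta=c/(4K)$. Place the functions $(c-\xi_j-j\zeta)_+$, $j\in[K]$, in distinct uniformly random cells, and put $0$ in the others. The point with all $\xi_j=c$ is feasible. A probe is answered with the center of the cell of the largest of these $K$ functions, with ties broken by the smallest $j$.

On $\Good$, the undisclosed functions exceed $c/2$ at every probe and at the output, and their values there decrease strictly in $j$. So the maximum is attained by a disclosed function or by the first undisclosed one.

The simulation keeps a set of \emph{located} functions, whose cells it knows. At the start of each round it locates the first function not yet located, if there is one. It answers the probes by maximizing over the located functions. It answers step (b) exactly, and locates any function that it finds there. All disclosed functions and the first undisclosed one are located when the probes are answered. So the two runs coincide on $\Good$.

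In the simulated run, the unlocated functions are placed uniformly among the unexamined cells, of which there are at least $m-N-R\ge18N$. So step (b) locates at most $K/18$ functions in expectation over the whole run. With probability at least $8/9$ it locates fewer than $K/2$, and then fewer than $R+K/2<K$ functions are located in all. Hence, with probability at least $3/4$, the event $\Good$ holds and some function is never disclosed. The output then has $G\ge c/4$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined the trade-off between the number of sampled constraints and the number of sampling rounds in convex SIP. On a convex body, $R$ rounds of Gibbs sampling divide the error of the better of a fixed grid and $R$ exact cuts by $R$, until the limit set by the sample size is reached. No rule based on constraint values does better. For general index sets, the error is determined by the covering radii $e_N,e_{N^2},\dots,e_{N^R}$.

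Our bounds count rounds and constraints, not the work needed to draw a sample, and the lower bounds need many decision variables. We do not know whether an unbounded extra factor is necessary in Theorem \ref{thm:body} when $f^*$ is unknown. We have also not determined the trade-off for a fixed number of variables, or for constraints whose gradients vary smoothly with the index.

\end{document}
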